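# ON SIMULTANEOUS POLYHEDRAL APPROXIMATION OF M♮-CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Murota proved that closed L♮-convex and M♮-convex functions are limits of polyhedral functions of the same kind. On a cube, one sequence of meshes serves all continuous L♮-convex functions, whereas his meshes for an M♮-convex function depend on the function. We show that this dependence is unavoidable in $n\ge3$ variables, for meshes with M♮-convex cells. If two functions, one of class $C^2$, are limits of convex piecewise affine functions on the same such meshes, their Hessians satisfy a determinantal identity. If moreover $n\ge4$ and one function is smooth with generic Hessian, the other is locally a constant multiple of it plus univariate functions of the coordinates and of their sum. For fixed $n\ge3$, the number of meshes needed for error $\varepsilon$ is $\Theta(\varepsilon^{-(n^2-n-4)/4})$ for a compact full-dimensional set in the interior of the M♮-convex quadratic forms, and $\exp\Theta(\varepsilon^{-n/2})$ for the 1-Lipschitz M♮-convex functions.

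**Keywords:** Discrete convex analysis, M-convex function, polyhedral approximation, generalized polymatroid, compensated compactness

## 1. Introduction

Polyhedral functions link the discrete and the continuous parts of discrete convex analysis [6, 11, 13]. Murota [12] strengthened this link by showing that closed L♮-convex and M♮-convex functions can be approximated by polyhedral functions of the same kind.

His two constructions differ in nature. An L♮-convex function on a cube is interpolated on the standard triangulation of a fine grid. This mesh does not depend on the function, every convex function that is affine on its cells is L♮-convex, and the approximant depends linearly on the function. For M♮-convex functions, Murota observed that grid interpolation fails, and he passed to the conjugate function instead. The resulting mesh has M♮-convex cells, but it changes with the function.

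In this paper we ask whether better meshes could remove this difference. We allow arbitrary subdivisions of a cube into M♮-convex polytopes, with no lattice structure and no bound on the number or shape of the cells. The results, for $n\ge3$, are as follows.

- If $f$ is of class $C^2$ and can be approximated on the same meshes as $h$, the two Hessians satisfy a determinantal identity (Theorem 3.1).
- If in addition $n\ge4$ and $f$ is smooth with generic Hessian on a box, then $h=cf+\psi_0(x_1+\dots+x_n)+\sum_i\psi_i(x_i)$ on that box (Theorem 3.2).
- The quadratic forms served by one sequence of meshes span at most $2n-1$ dimensions. Laminar convex functions, treated in [12, Remark 4.2], attain this bound (Theorem 3.3).
- The number of meshes needed for error $\varepsilon$ has order $\varepsilon^{-(n^2-n-4)/4}$ for a compact full-dimensional set in the interior of the M♮-convex quadratic forms. Its logarithm has order $\varepsilon^{-n/2}$ for the 1-Lipschitz M♮-convex functions (Theorems 4.1 and 4.2).

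Sums of M♮-convex functions need not be M♮-convex, but this familiar fact does not account for the obstruction. Consider

$$q_{a,b,c}(x)=\tfrac12\left[a(x_1+x_2)^2+b(x_2+x_3)^2+c(x_3+x_1)^2\right]\qquad(1\le a,b,c\le2).\tag{1.1}$$

These functions form a convex set, all of them are M♮-convex, and $q_{2,2,1}$ is the motivating example of [12]. The functions $q_{2,1,1}$ and $q_{1,2,1}$ are even laminar. Nevertheless, there are no convex functions $f_k\to q_{2,1,1}$ and $h_k\to q_{1,2,1}$, converging uniformly on the cube, such that every $f_k+h_k$ is polyhedral M♮-convex. Hence no linear method approximates the family (1.1) by polyhedral M♮-convex functions.

The closest earlier results concern discrete variables. For an M♮-convex function on integer points, the minimum of the three mixed second differences in any three coordinates is attained twice. This underlies the tree representation of Hirai and Murota [8]. For set functions, Balkanski and Paes Leme [1] characterized by agreement of these trees when a sum stays in the class, and Hajek [7] studied the maximal polyhedra in the class. See also [16] for the corresponding cones of valuated matroids. The ties among second differences do not survive a limit, as (1.1) shows. Our observation is that a quadratic consequence of them holds on every mesh with M♮-convex cells and does survive.

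The passage to the limit uses the divergence structure of Jacobians, a classical tool of nonlinear elasticity and compensated compactness [2, 17]. A different mesh obstruction was found by Choné and Le Meur [4], who showed that the directions of a structured finite element mesh impose linear inequalities on the Hessians of convex limits. That obstruction can be removed by a suitable choice of meshes (Remark 3.1).

Section 2 collects known facts and defines meshes. Section 3 treats functions that share a sequence of meshes, and Section 4 counts meshes.

## 2. Preliminaries

Throughout, $n\ge3$, $N=\{1,\dots,n\}$, $Q=[-1,1]^n$, and $x(S)=\sum_{i\in S}x_i$. We write $B(a,r)$ for a closed Euclidean ball. A function on $Q$ is extended by $+\infty$.

### 2.1. M♮-convex functions

Let $\chi_1,\dots,\chi_n$ be the unit vectors and put $\chi_0=\mathbf 0$. The vectors $\chi_i-\chi_j$ with distinct $i,j\in\{0,\dots,n\}$ are called *roots*.

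**Definition 2.1.** A convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *M♮-convex* if, whenever $x,y\in\operatorname{dom}f$ and $x_i>y_i$, there is an index $j$, with $j=0$ or $x_j<y_j$, such that

$$f(x)+f(y)\ge f(x-\alpha(\chi_i-\chi_j))+f(y+\alpha(\chi_i-\chi_j))$$

for all sufficiently small $\alpha\ge0$. A polytope is *M♮-convex* if its indicator function is. A convex function $g$ is *L♮-convex* if $(p_0,p)\mapsto g(p-p_0\mathbf 1)$ is submodular on $\mathbb R^{n+1}$.

The conjugate of $f$ is $f^\bullet(p)=\sup_x\{\langle p,x\rangle-f(x)\}$. We use the following standard facts.

**Proposition 2.1** ([6, 11, 13, 14, 15]).

(1) *A polytope is M♮-convex if and only if all its edges are parallel to roots.*

(2) *A polyhedral convex function $f$ with bounded nonempty domain is M♮-convex if and only if $\arg\min(f-\langle p,\cdot\rangle)$ is an M♮-convex polytope for every $p$.*

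(3) *A closed proper convex function is M♮-convex if and only if its conjugate is L♮-convex.*

(4) *If $f$ is closed proper M♮-convex and $\psi_0,\dots,\psi_n$ are closed proper convex functions of one variable, then $f(x)+\psi_0(x(N))+\sum_{i\in N}\psi_i(x_i)$ is M♮-convex whenever it is proper. In particular, bounds may be imposed on the $x_i$ and on $x(N)$.*

(5) *If any two members of $\mathcal L\subseteq2^N$ are disjoint or nested, and each $\psi_S$ is convex, then the laminar convex function $\sum_{S\in\mathcal L}\psi_S(x(S))$ is M♮-convex.*

The next theorem is the case of Murota's result that we need, with the approximants restricted to $Q$.

**Theorem 2.2** ([12, Theorem 4.2]). *Every continuous M♮-convex function on $Q$ is a uniform limit of polyhedral M♮-convex functions on $Q$.*

### 2.2. Hessians

For a symmetric matrix $A$, put $q_A(x)=\frac12x^\top Ax$. For a pair $e=\{i,j\}$ with $0\le i<j\le n$, put $r_e=\chi_j-\chi_i$. The matrices $r_er_e^\top$ form a basis of the symmetric matrices. Thus a positive definite $A$ has unique *weights* $w_e$ with

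$$A^{-1}=\sum_e w_e\,r_er_e^\top.\tag{2.1}$$

Let $\mathcal A$ be the open cone of positive definite matrices whose weights are all positive.

**Proposition 2.3** (cf. [15]). *Suppose that the Hessians of $f\in C^2(\mathbb R^n)$ lie in a compact set of positive definite matrices with nonnegative weights. Then $f$ is M♮-convex.*

*Proof.* The conjugate $g=f^\bullet$ is finite and of class $C^2$, and its Hessians are the inverses of those of $f$. By (2.1), the mixed second derivatives of $g(p-p_0\mathbf 1)$ are the numbers $-w_e\le0$. Hence $g$ is L♮-convex, and Proposition 2.1(3) applies. □

For a convex function $h$, the distributional Hessian $D^2h$ is a matrix of locally finite measures, each dominated by the trace $\Delta h$.

### 2.3. Meshes

**Definition 2.2.** A *mesh* is a finite polyhedral complex $\mathcal T$ with union $Q$. Its members, of all dimensions, are its *cells*. It is an *M♮-mesh* if all cells are M♮-convex. We denote by $C(\mathcal T)$ the cone of convex functions on $Q$ that are affine on every cell, and put

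$$\operatorname{dist}(f,\mathcal T)=\inf_{\hat f\in C(\mathcal T)}\ \max_Q|f-\hat f|.$$

The infimum is attained for continuous $f$, since $C(\mathcal T)$ is closed and finite-dimensional. A polyhedral convex function $f$ on $Q$ *induces* the mesh whose cells are the sets $\arg\min(f-\langle p,\cdot\rangle)$.

**Proposition 2.4.**

(1) *If $\mathcal T$ is an M♮-mesh, every member of $C(\mathcal T)$ is polyhedral M♮-convex.*

(2) *If $f,h$ are convex on $Q$ and $f+h$ is polyhedral M♮-convex, then $f,h\in C(\mathcal T)$ for some M♮-mesh $\mathcal T$.*

*Proof.* (1) For $f\in C(\mathcal T)$, the polytope $\arg\min(f-\langle p,\cdot\rangle)$ is a union of cells. Each of its edges therefore contains an edge of a cell. Now use Proposition 2.1(1) and (2).

(2) Take the mesh induced by $f+h$. Two convex functions whose sum is affine on a cell are both affine there. □

**Definition 2.3.** A family $\mathcal F$ of continuous functions on $Q$ is *jointly approximable* if there are M♮-meshes $\mathcal T_1,\mathcal T_2,\dots$ such that $\operatorname{dist}(f,\mathcal T_k)\to0$ for every $f\in\mathcal F$.

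In these terms, Theorem 2.2 says that $\{f\}$ is jointly approximable for every continuous M♮-convex $f$.

## 3. Approximation on Common Meshes

### 3.1. Theorems

For symmetric matrices $A,B$ and distinct $i,j,l\in N$, define the alternating bilinear form

$$\omega_{ijl}(A,B)=\det\begin{bmatrix}1&1&1\\A_{ij}&A_{jl}&A_{li}\\B_{ij}&B_{jl}&B_{li}\end{bmatrix}.\tag{3.1}$$

**Theorem 3.1.** *Let $\{f,h\}$ be jointly approximable, and let $f$ be of class $C^2$ on an open set $U\subseteq\operatorname{int}Q$. Then, as measures on $U$,*

$$\omega_{ijl}(\nabla^2f,D^2h)=0\qquad\text{for all distinct }i,j,l\in N.\tag{3.2}$$

*Proof.* Deferred to Section 3.2.1. □

**Example 3.1.** The Hessian of the function (1.1) has $(A_{12},A_{23},A_{31})=(a,b,c)$. Its weights are

$$w_{03}=w_{12}=\tfrac14\left(\tfrac1b+\tfrac1c-\tfrac1a\right),\quad w_{01}=w_{23}=\tfrac14\left(\tfrac1c+\tfrac1a-\tfrac1b\right),\quad w_{02}=w_{13}=\tfrac14\left(\tfrac1a+\tfrac1b-\tfrac1c\right).$$

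They are nonnegative for $a,b,c\in[1,2]$, so these functions are M♮-convex. The two members

$$q_{2,1,1}=\tfrac12\left[|x|^2+x(N)^2+(x_1+x_2)^2\right],\qquad q_{1,2,1}=\tfrac12\left[|x|^2+x(N)^2+(x_2+x_3)^2\right]$$

are laminar, and all their nonnegative combinations are M♮-convex. Their Hessians give $\omega_{123}=1$, so the pair is not jointly approximable. Together with Proposition 2.4(2), this proves the claim made after (1.1).

To solve (3.2), put

$$\Gamma_{1234}(A)=(A_{23}-A_{24})(A_{13}-A_{34})(A_{12}-A_{14})-(A_{23}-A_{34})(A_{13}-A_{14})(A_{12}-A_{24}),$$

and define $\Gamma_{ijlm}$ by substituting indices. The equation $\Gamma_{1234}=0$ is the classical condition for three pairs of points on a line to be in involution.

Call $A$ *generic* if its entries $A_{ij}$ with $i<j$ are pairwise distinct and $\Gamma_{ijlm}(A)\neq0$ for all distinct $i,j,l,m\in N$. The second condition is void for $n=3$. These are nonzero polynomial conditions, so the generic matrices form an open subset of $\mathcal A$ of full measure.

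**Theorem 3.2.**

(1) *Let $n\ge4$. Let $f$ be of class $C^\infty$ on an open box $U\subseteq\operatorname{int}Q$, with generic Hessian at every point of $U$. If $\{f,h\}$ is jointly approximable, then*

$$h(x)=cf(x)+\psi_0(x(N))+\sum_{i\in N}\psi_i(x_i)\tag{3.3}$$

*on $U$, for a real constant $c$ and continuous functions $\psi_0,\dots,\psi_n$.*

(2) *For every continuous M♮-convex $f$ on $Q$, the functions (3.3) with $c\ge0$ and continuous convex $\psi_0,\dots,\psi_n$ form a jointly approximable family.*

*Proof.* Deferred to Section 3.2.2. □

No smoothness of $h$ is assumed in (1). Part (2) shows that no term of (3.3) can be omitted.

**Theorem 3.3.**

(1) *Let $\mathcal F$ be a jointly approximable family whose members are of class $C^2$ near a point $a\in\operatorname{int}Q$. Then $\{\nabla^2f(a)\mid f\in\mathcal F\}$ spans a space of dimension at most $2n-1$.*

(2) *A family of laminar convex quadratic forms attains this bound.*

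*Proof.* Deferred to Section 3.2.3. □

**Remark 3.1.** If arbitrary convex cells are allowed, one sequence of meshes serves all continuous convex functions on $Q$. Take a countable dense set of polyhedral convex functions, and form successive common refinements of their meshes. For continuous L♮-convex functions, the standard grid triangulations used in [12] suffice, and their cells are L♮-convex. In contrast, Theorem 3.3 shows that even countably many sequences of M♮-meshes serve only a null set of the forms $q_A$ with $A\in\mathcal A$.

**Remark 3.2.** For $n=3$, Theorem 3.1 and Lemma 3.6 below still give (3.3) when $f$ and $h$ are quadratic and $\nabla^2f$ is generic. For general $h$ in three variables we prove only (3.2).

### 3.2. Proofs

#### 3.2.1. Proof of Theorem 3.1

Fix distinct $i,j,l$ and write $\omega=\omega_{ijl}$. Let $u^\delta=u*\rho_\delta$, where $\rho_\delta$ is a standard nonnegative radial mollifier supported in $B(0,\delta)$. The first lemma is the only step that uses the M♮-convexity of the cells.

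**Lemma 3.4.** *Let $\mathcal T$ be an M♮-mesh, let $\hat f,\hat h\in C(\mathcal T)$, and let $S\subset\operatorname{int}Q$ be compact. Then*

$$\lim_{\delta\downarrow0}\int_S\bigl|\omega(\nabla^2\hat f^\delta,\nabla^2\hat h^\delta)\bigr|\,dx=0.$$

*Proof.* We first show that every cell $F$ of dimension at least $n-2$ is parallel to a root $\chi_s-\chi_t$ with $s,t\in\{0,i,j,l\}$. The direction space $L$ of $F$ is spanned by edge directions, hence by roots. Form the graph on $\{0,\dots,n\}$ in which $s$ and $t$ are adjacent when $\chi_s-\chi_t\in L$. It has $n+1-\dim L\le3$ components. Two of the four indices $0,i,j,l$ thus lie in one component, and the corresponding root belongs to $L$.

Next, if such a root $v$ satisfies $Av=Bv=0$, then $\omega(A,B)=0$. By symmetry it suffices to consider two cases. If $v=\chi_i$, then $A_{ij}=A_{li}=0$. If $v=\chi_i-\chi_j$, then $A_{li}=A_{jl}$. The same equalities hold for $B$, so two columns of (3.1) coincide.

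Let $Z$ be the union of the cells of dimension at most $n-3$. Since $\mathcal T$ is finite and $Q$ is compact, there is $\delta_0>0$ such that, for $\delta<\delta_0$ and $x\in S$, the ball $B(x,\delta)$ lies in $Q$ and the cells meeting it have a nonempty intersection $F$. This intersection is a cell. Hoffman's error bound [9] says that the distance to a nonempty intersection of given polyhedra is at most a constant times the largest distance to one of them. There are finitely many families of cells, so $x$ is within distance $K\delta$ of $F$, where $K$ depends only on $\mathcal T$.

Suppose that $x$ is farther than $K\delta$ from $Z$. Then $\dim F\ge n-2$, and we choose a root $v$ parallel to $F$ as above. Every $n$-dimensional cell meeting $B(x,\delta)$ contains $F$. Hence $\partial_v\hat f$ and $\partial_v\hat h$ are constant almost everywhere on that ball. It follows that

$$\nabla^2\hat f^\delta(x)\,v=\nabla^2\hat h^\delta(x)\,v=0,$$

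and the integrand vanishes at $x$.

The remaining points form a set of volume $O(\delta^3)$. Both Hessians are $O(\delta^{-1})$ because $\hat f$ and $\hat h$ are Lipschitz. The integral is therefore $O(\delta)$. □

The constants in this proof depend on the mesh. They disappear in the next lemma, where $\delta$ tends to zero while the mesh is fixed.

**Lemma 3.5.** *Let $D=B(a,3r)\subseteq Q$, and let $f$ be of class $C^2$ near $D$ with $\|\nabla^2f\|\le M$ on $D$. Let $\mathcal T$ be an M♮-mesh and $\hat f,\hat h\in C(\mathcal T)$. Suppose that, on $D$,*

$$|\hat f-f|\le\varepsilon\qquad\text{and}\qquad|\hat h-\ell|\le Mr^2,$$

*where $0<\varepsilon\le r^2$ and $\ell$ is affine. Then every smooth $\varphi$ supported in $B(a,r)$ satisfies*

$$\left|\int\varphi\ \omega(\nabla^2f,D^2\hat h)\right|\le C\sqrt\varepsilon\ r^n\max|\nabla\varphi|,\tag{3.4}$$

*where $C$ depends only on $n$ and $M$.*

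*Proof.* Let $p$ be a subgradient of $\hat f$ at $x\in B(a,2r)$, let $z$ be a unit vector, and put $t=\sqrt\varepsilon\le r$. Then

$$t\langle p,z\rangle\le\hat f(x+tz)-\hat f(x)\le t\langle\nabla f(x),z\rangle+\tfrac12Mt^2+2\varepsilon.$$

Hence $|p-\nabla f(x)|\le(M/2+2)\sqrt\varepsilon$. For $\delta<r$, put $u=(\hat f-f)^\delta$ and $v=\hat h^\delta$. We obtain

$$|\nabla u|\le(M/2+2)\sqrt\varepsilon\quad\text{on }B(a,r).\tag{3.5}$$

Take a smooth $\zeta\ge0$ supported in $B(a,2r)$, equal to 1 on $B(a,r)$, with $|\Delta\zeta|\le Cr^{-2}$. Since $v$ is convex,

$$\int_{B(a,r)}\|\nabla^2v\|\le\int\zeta\,\Delta v=\int(v-\ell)\,\Delta\zeta\le Cr^n.\tag{3.6}$$

Write partial derivatives as subscripts. Summing over the cyclic permutations of $(i,j,l)$, we have

$$\omega(\nabla^2u,\nabla^2v)=\sum_{\rm cyc}(u_{ij}v_{jl}-u_{jl}v_{ij})=\sum_{\rm cyc}\bigl[\partial_i(u_jv_{jl})-\partial_l(u_jv_{ij})\bigr].$$

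Integration by parts, together with (3.5) and (3.6), bounds $\left|\int\varphi\,\omega(\nabla^2u,\nabla^2v)\right|$ by the right-hand side of (3.4). Finally,

$$\omega(\nabla^2f^\delta,\nabla^2\hat h^\delta)=\omega(\nabla^2\hat f^\delta,\nabla^2\hat h^\delta)-\omega(\nabla^2u,\nabla^2v).$$

Multiply by $\varphi$, integrate, and let $\delta\downarrow0$. The first term on the right tends to zero by Lemma 3.4. On the left, $\nabla^2f^\delta\to\nabla^2f$ uniformly on $B(a,r)$, and $\nabla^2\hat h^\delta\,dx\to D^2\hat h$ weakly with locally bounded mass. This gives (3.4). □

To prove the theorem, take $f_k,h_k\in C(\mathcal T_k)$ converging uniformly to $f,h$, and fix a ball $B(a,3r)\subset U$. For large $k$, Lemma 3.5 applies with $\ell=0$, a constant $M$ independent of $k$, and $\varepsilon=\varepsilon_k\to0$. The measures $D^2h_k$ converge to $D^2h$ as distributions. They have locally bounded mass, as in (3.6), so they converge weakly. Since $\nabla^2f$ is continuous, we obtain $\int\varphi\,\omega(\nabla^2f,D^2h)=0$ for every smooth $\varphi$ supported in $B(a,r)$. This proves (3.2). □

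#### 3.2.2. Proof of Theorem 3.2

We begin with the pointwise problem.

**Lemma 3.6.** *Let $A$ be generic, and suppose that $\omega_{ijl}(A,B)=0$ for all distinct $i,j,l$. Then there are real numbers $c,c'$ with $B_{ij}=cA_{ij}+c'$ for all $i\ne j$.*

*Proof.* For every triple $T\subseteq N$ there is a unique affine function $\ell_T$ with $B_{ij}=\ell_T(A_{ij})$ for distinct $i,j\in T$. This settles the case $n=3$. For $n\ge4$ it suffices to show that the four triples in any four-element set, say $\{1,2,3,4\}$, have the same function.

After subtracting $\ell_{123}(A_{ij})$ from each $B_{ij}$, we may assume $\ell_{123}=0$. Then

$$\ell_{234}(t)=b_1(t-A_{23}),\qquad\ell_{134}(t)=b_2(t-A_{13}),\qquad\ell_{124}(t)=b_3(t-A_{12})$$

for some $b_1,b_2,b_3$. Computing each of $B_{34},B_{14},B_{24}$ in two ways gives

$$\begin{aligned}b_1(A_{23}-A_{34})&=b_2(A_{13}-A_{34}),\\ b_2(A_{13}-A_{14})&=b_3(A_{12}-A_{14}),\\ b_3(A_{12}-A_{24})&=b_1(A_{23}-A_{24}).\end{aligned}$$

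The determinant of this system is $\pm\Gamma_{1234}(A)\ne0$. Hence $b_1=b_2=b_3=0$. □

(1) In this part, subscripts on $f,h,\gamma,\kappa$ denote distributional derivatives. Write $D^2h=B(x)\mu$, where $\mu=\Delta h$ and $B$ is bounded and measurable. By Theorem 3.1, Lemma 3.6 applies to $\nabla^2f(x)$ and $B(x)$ for $\mu$-almost every $x\in U$. The resulting coefficients are locally bounded and measurable, because

$$c(x)=\frac{B_{12}-B_{13}}{f_{12}-f_{13}},\qquad c'(x)=B_{12}-c(x)f_{12}.$$

Thus the signed measures $\gamma=c(x)\mu$ and $\kappa=c'(x)\mu$ satisfy

$$h_{ij}=f_{ij}\gamma+\kappa\qquad(i\ne j).\tag{3.7}$$

We show that $\gamma$ is constant. For distinct $i,j,l$, differentiation of (3.7) gives

$$T_{ijl}:=h_{ijl}-f_{ijl}\gamma=f_{ij}\gamma_l+\kappa_l,\tag{3.8}$$

and $T_{ijl}$ is symmetric in its indices. Computing each of $T_{123}-T_{124}$, $T_{123}-T_{234}$ and $T_{123}-T_{134}$ in two ways yields

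$$\begin{aligned}(f_{23}-f_{24})\gamma_1&=(f_{13}-f_{14})\gamma_2,\\ (f_{13}-f_{34})\gamma_2&=(f_{12}-f_{24})\gamma_3,\\ (f_{12}-f_{14})\gamma_3&=(f_{23}-f_{34})\gamma_1.\end{aligned}$$

The determinant is again $\pm\Gamma_{1234}(\nabla^2f)$. The coefficient matrix therefore has a smooth inverse on $U$, and $\gamma_1=0$. Any index can take the place of 1. Hence the distribution $\gamma$ is a constant $c$.

The symmetry in (3.8) now gives $\kappa_1=\dots=\kappa_n$. Since $U$ is convex, $\kappa=\psi_0''(x(N))$ for a distribution $\psi_0$ of one variable. By (3.7), all mixed second derivatives of $h-cf-\psi_0(x(N))$ vanish. Since $U$ is a box, (3.3) follows with distributions $\psi_i$.

It remains to check continuity. Fix $i\in N$, and integrate (3.3) against a test function of integral 1 in the variables other than $x_i$. The term $h-cf$ gives a continuous function of $x_i$, the term $\psi_0$ gives a smooth one, and the terms $\psi_j$ with $j\in N\setminus\{i\}$ give constants. Hence $\psi_i$ is continuous. By (3.3), so is $\psi_0$.

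(2) Take polyhedral M♮-convex functions $f_k\to f$ by Theorem 2.2. Cut the mesh induced by $f_k$ along the hyperplanes on which some $x_i$ or $x(N)$ belongs to $\frac1k\mathbb Z$. The result is an M♮-mesh $\mathcal T_k$ by Proposition 2.1(4). In (3.3), replace $f$ by $f_k$ and each $\psi_i$ by its piecewise linear interpolant on $\frac1k\mathbb Z$. This gives members of $C(\mathcal T_k)$ converging uniformly to $h$. □

#### 3.2.3. Proof of Theorem 3.3

(1) Let $W$ be the span in question. By Theorem 3.1 and bilinearity, every $\omega_{ijl}$ vanishes on $W\times W$. For $2\le m\le n$, put

$$W_m=\{A\in W\mid A_{ij}=A_{12}\text{ for }1\le i<j\le m\}.$$

Then $W_2=W$ and $\dim W_n\le n+1$. For $m<n$, define a linear map $y:W_m\to\mathbb R^m$ by $y_i(A)=A_{i,m+1}-A_{12}$. Its kernel is $W_{m+1}$. For $A,B\in W_m$ and $i<j\le m$,

$$0=\omega_{i,j,m+1}(A,B)=y_j(A)y_i(B)-y_i(A)y_j(B).$$

Thus $y$ has rank at most one. Consequently $\dim W\le(n+1)+(n-2)=2n-1$.

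(2) Let $\mathcal L$ consist of the singletons and the sets $\{1,\dots,m\}$ with $2\le m\le n$. The $2n-1$ forms $x(S)^2$, $S\in\mathcal L$, are linearly independent. Let $\phi_k$ be the piecewise linear interpolant of $t^2$ on $\frac1k\mathbb Z$. By Proposition 2.1, the restriction of $\sum_{S\in\mathcal L}\phi_k(x(S))$ to $Q$ induces an M♮-mesh $\mathcal T_k$. Each summand belongs to $C(\mathcal T_k)$ and converges uniformly to $x(S)^2$. □

## 4. The Number of Meshes

### 4.1. Theorems

For a family $\mathcal F$ of continuous functions on $Q$, let $\nu(\mathcal F,\varepsilon)$ be the least size of a collection of M♮-meshes such that every $f\in\mathcal F$ has $\operatorname{dist}(f,\mathcal T)\le\varepsilon$ for some $\mathcal T$ in the collection. The meshes may be arbitrarily fine. Asymptotic notation refers to $\varepsilon\downarrow0$ with $n\ge3$ and the family fixed.

**Theorem 4.1.** *If $\mathcal K\subset\mathcal A$ is compact and has nonempty interior, then*

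$$\nu(\{q_A\mid A\in\mathcal K\},\varepsilon)=\Theta\bigl(\varepsilon^{-(n^2-n-4)/4}\bigr).$$

*Proof.* Deferred to Section 4.2.1. □

**Theorem 4.2.** *Let $\mathcal M$ be the family of 1-Lipschitz M♮-convex functions on $Q$. Then*

$$\log\nu(\mathcal M,\varepsilon)=\Theta(\varepsilon^{-n/2}).$$

*Proof.* Deferred to Section 4.2.2. □

**Remark 4.1.** The analogous number for 1-Lipschitz L♮-convex functions is 1 for every $\varepsilon$. The upper bound in Theorem 4.2 comes from applying Murota's theorem separately to each member of a net. Sharing meshes therefore cannot improve the order of $\log\nu$.

**Remark 4.2.** Both lower bounds remain true if the cones $C(\mathcal T)$ are replaced by arbitrary convex sets of polyhedral M♮-convex functions on $Q$. The proofs compare only two approximants at a time, and any two members of such a set share an M♮-mesh by Proposition 2.4(2). Counting convex sets through pairwise incompatible points is the idea of the midpoint lemma in [10].

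### 4.2. Proofs

Both lower bounds rest on a quantitative form of Theorem 3.1.

**Lemma 4.3.** *Suppose that $f$ and $h$ agree on $B(a,3r)\subseteq Q$ with quadratic functions whose Hessians $A,B$ have norm at most $M$. Suppose also that some M♮-mesh $\mathcal T$ has $\operatorname{dist}(f,\mathcal T)\le\varepsilon$ and $\operatorname{dist}(h,\mathcal T)\le\varepsilon$, where $0<\varepsilon\le r^2$. Then, for all distinct $i,j,l$,*

$$|\omega_{ijl}(A,B)|\le C\sqrt\varepsilon/r,$$

*where $C$ depends only on $n$ and $M$.*

*Proof.* Let $\hat f,\hat h\in C(\mathcal T)$ be the approximants. Put $\varphi(x)=\varphi_0((x-a)/r)$, where $\varphi_0$ is a fixed smooth function of integral 1 supported in the unit ball. Two integrations by parts give

$$\int\varphi\ \omega_{ijl}(A,D^2\hat h)=r^n\omega_{ijl}(A,B)+O(\varepsilon r^{n-2}).$$

Apply Lemma 3.5 to the quadratic function that agrees with $f$, taking for $\ell$ the tangent function of $h$ at $a$ and replacing $M$ by $5M+1$. It shows that the left-hand side is $O(\sqrt\varepsilon\,r^{n-1})$. Since $\varepsilon/r^2\le\sqrt\varepsilon/r$, the claim follows. □

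#### 4.2.1. Proof of Theorem 4.1

Let $J=\mathbf 1\mathbf 1^\top$. Let $\mathcal S$ be the $(n+1)$-dimensional space of matrices $t_0J+\operatorname{diag}(t_1,\dots,t_n)$, and let $\mathcal S_+$ be the cone in which all $t_i\ge0$. Put

$$d=\frac{n(n+1)}2-(n+2)=\frac{n^2-n-4}2.$$

We must show that $\nu=\Theta(\varepsilon^{-d/2})$.

*Lower bound.* Choose a generic $A_0$ in the interior of $\mathcal K$, and a linear complement $W$ of $\mathbb RA_0+\mathcal S$. Then $\dim W=d$. Let $\boldsymbol\omega$ be the vector of all the forms $\omega_{ijl}$. By Lemma 3.6, the map $X\mapsto\boldsymbol\omega(A_0,X)$ is injective on $W$. Hence there is $c>0$ such that, for $X,Y$ in a small fixed ball about 0 in $W$,

$$|\boldsymbol\omega(A_0+X,A_0+Y)|=|\boldsymbol\omega(A_0+X,Y-X)|\ge c\|Y-X\|.$$

If one mesh serves both $q_{A_0+X}$ and $q_{A_0+Y}$ with error $\varepsilon$, Lemma 4.3 with $r=1/4$ gives $\|Y-X\|=O(\sqrt\varepsilon)$. Covering a $d$-dimensional ball requires $\Omega(\varepsilon^{-d/2})$ sets of this diameter.

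*Upper bound.* We construct a mesh that tolerates a change of order $\eta$ in the Hessian at a cost of only $O(\eta^2)$. It is the zonotopal tiling dual to a multigrid, as in de Bruijn's construction [5].

**Lemma 4.4.** *For every compact $\Sigma\subset\mathcal A$ there are $c,C>0$ with the following property. For $A\in\Sigma$ and $0<\eta\le c$, there is an M♮-mesh $\mathcal T$ such that $\operatorname{dist}(q_{A'},\mathcal T)\le C\eta^2$ whenever $\|A'-A\|\le c\eta$.*

*Proof.* All constants below depend only on $\Sigma$. For small $c\le1$, the matrices $A'$ range in a fixed compact subset of $\mathcal A$. Let $w_e,w'_e$ be the weights of $A,A'$, and put $\lambda_e=w_e/w'_e$. Then $|\lambda_e-1|=O(\|A'-A\|)$, and we may assume $\lambda_e\in[1/2,2]$.

Choose a constant $R\ge1$ such that $|A'x|\le R-1$ for all these $A'$ and all $x\in Q$. Number the pairs $e$ from 1 to $E=n(n+1)/2$. Put $\theta_e=2^{-e}$ and $H=\lceil5R/\eta\rceil$, and define

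$$\phi_e(s)=\frac{\eta w_e}2\sum_{m=-H}^{H}\bigl|s-\lambda_e\eta(m+\theta_e)\bigr|+\eta w_e\theta_es,\qquad g_\lambda(p)=\sum_e\phi_e(\langle r_e,p\rangle).$$

*Step 1: the conjugate $g_\lambda^\bullet$ approximates $q_{A'}$.* For $|s|\le2R$, the number $y=s/(\lambda_e\eta)-\theta_e$ satisfies $|y|\le H$. When $y$ is not an integer,

$$\phi_e'(s)-w_e's=\eta w_e\left(\lfloor y\rfloor+\tfrac12-y\right).$$

The right-hand side is $O(\eta)$, and it has period $\lambda_e\eta$ in $s$ and mean zero. After adding a constant to $g_\lambda$, we therefore have

$$\left|g_\lambda(p)-\tfrac12p^\top(A')^{-1}p\right|\le C\eta^2\qquad(|p|\le R).$$

For $x\in Q$, the function $\langle p,x\rangle-\frac12p^\top(A')^{-1}p$ attains its maximum $q_{A'}(x)$ at $p=A'x$. On the sphere $|p|=R$ it is smaller by at least a fixed positive amount. For small $\eta$, the concave function $\langle p,x\rangle-g_\lambda(p)$ thus attains its global maximum inside that sphere. Hence $|g_\lambda^\bullet-q_{A'}|\le C\eta^2$ on $Q$.

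*Step 2: the cells of $g_\lambda^\bullet$ do not depend on $\lambda$.* These cells are the subdifferentials

$$\partial g_\lambda(p)=\sum_e\partial\phi_e(\langle r_e,p\rangle)\,r_e.$$

Each is determined, independently of $\lambda$, by the signs of the numbers $\langle r_e,p\rangle-\lambda_e\eta(m+\theta_e)$. It suffices to show that the same sign patterns occur for every $\lambda$.

With $p_0=0$, a sign pattern is a system of weak and strict inequalities on the differences $p_j-p_i$. Such a system is feasible exactly when every simple cycle of its constraint digraph has nonnegative length, and positive length if it contains a strict arc. We check that the sign of each cycle length is independent of $\lambda$.

A cycle with two arcs has length $\lambda_e\eta(m-m')$, so its sign is fixed. A longer simple cycle uses distinct pairs $e$. At $\lambda=\mathbf 1$, its length is $\eta$ times the sum of an integer and a nonempty signed sum of distinct numbers $2^{-e}$. Its absolute value is therefore at least $2^{-E}\eta$. Passing to $\lambda$ changes the length by at most

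$$(n+1)(5R+2)\max_e|\lambda_e-1|,$$

which is less than $2^{-E}\eta$ when $c$ is small. This completes Step 2.

The cells are zonotopes with edges parallel to roots, and they cover $Q$ by Step 1. Their intersections with the faces of $Q$ form an M♮-mesh $\mathcal T$ by Proposition 2.1(1) and (4). The restriction of every $g_\lambda^\bullet$ to $Q$ belongs to $C(\mathcal T)$. □

We next reduce $\mathcal K$ to a $d$-dimensional set. We claim that there is a finite union $\Sigma\subset\mathcal A$ of compact $d$-dimensional balls and spheres such that every $A\in\mathcal K$ can be written as

$$A=\beta A'+S,\qquad0\le\beta\le2,\quad A'\in\Sigma,\quad S\in\mathcal S_+.\tag{4.1}$$

By compactness it suffices to prove this near each $A_0\in\mathcal K$.

Suppose first that $A_0\notin\mathcal S$. Take $\tau>0$ so small that $A_1=A_0-\tau(I+J)\in\mathcal A$, and let $W$ be a complement of $\mathbb RA_1+\mathcal S$. The map

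$$\mathbb R\times W\times\mathcal S\ni(\beta,X,S)\mapsto\beta(A_1+X)+S$$

is a local diffeomorphism at $(1,0,\tau(I+J))$. Since $\tau(I+J)$ is interior to $\mathcal S_+$ in $\mathcal S$, a small ball about $A_1$ in $A_1+W$ suffices.

Suppose now that $A_0=t_0J+\operatorname{diag}(t_1,\dots,t_n)$. The off-diagonal entries of $A_0^{-1}A_0=I$ give $w_{ij}t_j=w_{0i}t_0$. All the $t_j$ thus have the sign of $t_0$, and they are positive because $A_0$ is positive definite. Take a sphere $\{A_0+X\mid X\in\mathcal S^\perp,\ \|X\|=\tau\}$ contained in $\mathcal A$. It has dimension $d$. Write a matrix near $A_0$ as $S'+X'$ with $S'\in\mathcal S$ and $X'\in\mathcal S^\perp$. It has the form (4.1) with $A'$ on this sphere, $\beta=\|X'\|/\tau$, and $S=S'-\beta A_0\in\mathcal S_+$. The claim follows.

Cover $\Sigma$ by $O(\eta^{-d})$ balls of radius $c\eta$ centered in $\Sigma$, and take the mesh of Lemma 4.4 for each center. Cut each mesh along the hyperplanes on which some $x_i$ or $x(N)$ belongs to $\eta\mathbb Z$. The results are M♮-meshes by Proposition 2.1(4).

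The matrices $S$ in (4.1) are bounded, so univariate interpolation approximates $q_S$ within $O(\eta^2)$ on each of these meshes. Hence every $q_A=\beta q_{A'}+q_S$ with $A\in\mathcal K$ is approximated within $O(\eta^2)$ on one of them. Taking $\eta$ to be a small constant times $\sqrt\varepsilon$ gives $\nu=O(\varepsilon^{-d/2})$. □

#### 4.2.2. Proof of Theorem 4.2

**Lemma 4.5** (Bronshtein [3]). *A uniformly bounded, uniformly Lipschitz family of convex functions on $Q$ can be covered by $\exp O(\varepsilon^{-n/2})$ balls of radius $\varepsilon$ in the maximum norm.*

*Upper bound.* Adding a constant to $f$ does not change $\operatorname{dist}(f,\mathcal T)$, so we may normalize $f(0)=0$. By Lemma 4.5, the normalized family contains an $\varepsilon/2$-net of size $\exp O(\varepsilon^{-n/2})$. Approximate each member of the net within $\varepsilon/2$ by Theorem 2.2, and take the induced meshes.

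*Lower bound.* We use disjoint bumps, as is customary for entropy bounds. Fix a generic $A\in\mathcal A$. Choose a smooth function $b$, supported in $B(0,4)$, that equals $\tau x_1x_2$ on $B(0,3)$ for some $\tau>0$. By scaling $b$ we arrange that $A+\nabla^2b(x)\in\mathcal A$ for all $x$. If $G$ is the Hessian of $\tau x_1x_2$, then

$$\omega_{123}(A,A+G)=\tau(A_{31}-A_{23})\ne0.\tag{4.2}$$

For small $r$, choose $P=\Omega(r^{-n})$ disjoint balls $B(a_m,4r)\subseteq Q$. For $\sigma\in\{0,1\}^P$, put

$$f_\sigma(x)=q_A(x)+\sum_{m=1}^P\sigma_m\,r^2\,b\!\left(\frac{x-a_m}r\right).$$

All Hessians of these functions lie in a fixed compact subset of $\mathcal A$. Their restrictions to $Q$ are therefore M♮-convex, by Propositions 2.3 and 2.1(4). Their gradients on $Q$ are bounded independently of $r$ and $\sigma$. Multiplying $A$ and $b$ by one small constant, we may assume that every $f_\sigma$ belongs to $\mathcal M$.

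If $\sigma_m\ne\sigma'_m$, then $f_\sigma$ and $f_{\sigma'}$ are quadratic on $B(a_m,3r)$, with Hessians $A$ and $A+G$ in some order. Put $r=K\sqrt\varepsilon$ for a large constant $K$. By (4.2) and Lemma 4.3, no M♮-mesh serves both functions with error $\varepsilon$. Hence

$$\nu(\mathcal M,\varepsilon)\ge2^P=\exp\Omega(\varepsilon^{-n/2}).\qquad\square$$
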